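# What empirical Bayes learns in BEAR models when the lag grows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian embedded autoregressive (BEAR) model centers a Dirichlet prior over lag-$L$ Markov models at an autoregressive (AR) model, and fits the AR model and a dispersion parameter $h$ by empirical Bayes. At fixed $L$, the estimate of $h$ is known to diagnose misspecification. We ask what is estimated when $L$ grows with the number of sequences $N$, so that $L/\log N\to\tau\in(0,\infty]$. We consider AR models with fixed memory and transition probabilities bounded away from zero.

For data from a finite mixture of such models, we rank the components by an explicit index of kmer diversity that does not involve the mixture weights. Barring a tie for first place, the estimate of $h$ tends to zero if and only if the AR family can reproduce the non-initial transitions of the top component. In that case the fitted transitions converge to them at a polynomial rate. Empirical Bayes thus recovers one component exactly, however small its weight, and $h$ can approve a model that describes almost none of the data. We find the exact decay exponent of $h$ for a class of two-component mixtures at infinite lag. We also repair the diagnostic: for subexponential data, $\log(1/h)/\log N\to1$ if and only if the AR family is well specified.

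## A Introduction

Amin et al. [1] give the hyperparameters of the BEAR model two jobs. The fitted AR model is a robust parameter estimate, and the fitted value $h_N$ measures how badly the AR family is misspecified. Their analysis holds the lag fixed. It shows that $h_N=o_P(N^{-1/4+\epsilon})$ if the AR family is correct at resolution $L$, and that under misspecification with matching supports $h_N$ stays away from zero [1, Proposition 15 and Corollary 18].

In applications the lag grows with the data. If we estimate $N$ as total nucleotides divided by read length, the selected lag lies between $0.85\log N$ and $1.05\log N$ on all ten read datasets of [1, Tables S1 and S4]. What do the hyperparameters converge to in this regime?

We show that they are governed by the *distinct* kmers in the data. If one source supplies all but a polynomially small fraction of these, empirical Bayes ignores the other sources, even when they supply almost all of the sequences. Which source prevails can change abruptly with $L/\log N$. The effect persists, for suitable two-component mixtures, when the lag is selected from the data as in [1].

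The underlying intuition comes from language modeling. MacKay and Peto [3] observed, using an approximation, that the fitted base measure of a Dirichlet bigram model reflects the number of contexts in which a word appears. Goldwater et al. [2] and Teh [8] developed this distinction between "types" and "tokens". These works do not give frequentist limits under contamination.

On the theoretical side, Petrone et al. [5] show that empirical Bayes asymptotically maximizes the prior density at the true parameter. Rizzelli et al. [6] extend this to degenerate priors and growing dimension, and Rousseau and Szabó [7] locate the nonparametric estimator through posterior contraction rates. These results do not supply the limit we need. Our data need not follow any finite-lag model, and the number of transition parameters may far exceed $N$.

Section B approximates the marginal likelihood of one kmer, and Section C separates frequent kmers from rare ones. Section D proves a general result for contaminated data. Section E applies it to mixtures and contains the main result, Theorem 9. Section F returns to misspecification detection.

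### A.1 Notation

Let $\mathcal B$ be an alphabet of size $q\ge2$, and let $\tilde{\mathcal B}$ be $\mathcal B$ together with a stop symbol. The data are iid terminated sequences $X_1,\dots,X_N\sim p^*$. Write $p(y\ldots)$ for the probability under $p$ that a sequence begins with the word $y$. Call $p$ subexponential if $\mathbb E_pe^{t|X|}<\infty$ for some $t>0$.

At lag $L\le\infty$, the *kmer* preceding position $i$ consists of the previous $(i-1)\wedge L$ letters. Kmers are therefore words of length at most $L$. Those shorter than $L$, which [1] pads with start symbols, occur only at the beginning of a sequence. We call them *prefix kmers*. Let $\#(k,b)$ count transitions from $k$ to $b\in\tilde{\mathcal B}$ in the data, and put $n_k=\sum_b\#(k,b)$ and $\hat v_{k,b}=\#(k,b)/n_k$.

Fix a memory $\ell\ge1$ and $0<\nu\le1/(q+1)$, and take $L\ge\ell$. Let $\mathcal V$ be the set of lag-$\ell$ transition tables whose entries are all at least $\nu$. Each $f\in\mathcal V$ defines a sequence distribution $p_f$. For a longer kmer $k$, $f_k$ denotes the row indexed by its last $\ell$ letters.

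The AR family is any nonempty $\mathcal F\subseteq\mathcal V$. We take it to be closed, which does not change the supremum of the marginal likelihood. With $\|\cdot\|$ the Euclidean norm, define
$$d(f,v)=\max_{s\in\mathcal B^\ell}\|f_s-v_s\|,\qquad d(\mathcal F,v)=\min_{f\in\mathcal F}d(f,v).$$
This distance ignores the rows that generate the first $\ell$ symbols of a sequence.

The BEAR model puts independent $\mathrm{Dirichlet}(f_k/h)$ priors on the transitions out of each kmer. Its marginal likelihood is $m=\prod_km_k$, where
$$m_k(h,f)=\frac{\prod_{b}\prod_{i=0}^{\#(k,b)-1}(f_{k,b}+ih)}{\prod_{j=0}^{n_k-1}(1+jh)}.\tag{1}$$
An *empirical Bayes estimate* $(h_N,f_N)$ is any point of $[0,\infty)\times\mathcal F$ at which $\log m$ is within $1$ of its supremum.

We write $\Lambda=\log N$. Positive constants $c,C$ may change between lines. Through Section D.1 they depend only on $q,\ell,\nu$, and afterwards they may also depend on the fixed distributions and on $\mathcal F$. "With high probability" means with probability tending to one.

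## B The contribution of a single kmer

In this section we approximate (1) uniformly in $h$. Define the regret and the effective count of a kmer by
$$\Delta_k(h,f)=\sum_b\#(k,b)\log\hat v_{k,b}-\log m_k(h,f),\qquad u_k(h)=\frac1{h\wedge1+1/n_k}.$$
The regret is nonnegative, since $m_k$ is an average of likelihoods, and it is zero if $n_k=0$. Empirical Bayes minimizes $\sum_k\Delta_k$.

**Lemma 1.** *Say $n=n_k\ge1$ and $f\in\mathcal V$. Put $u=u_k(h)$ and $z=\|f_k-\hat v_k\|$.*

*(a) For $h\le1$,*
$$cuz^2-C\log(1+n)\le\Delta_k(h,f)\le C(1+uz^2)\log(1+n).$$

*(b) If $\min_b\hat v_{k,b}\ge\nu/2$, then*
$$cuz^2-C\le\Delta_k(h,f)-\tfrac q2\log(n/u)\le Cuz^2+C.$$
*Here the lower bound holds for all $h\ge0$, and the upper bound for $h\le1$.*

*Proof.* First take $0<h\le1$. Put $a=1/h$ and $g=(af_k+n\hat v_k)/(a+n)$, so that
$$m_k=\frac{\Gamma(a)}{\prod_b\Gamma(af_{k,b})}\cdot\frac{\prod_b\Gamma((a+n)g_b)}{\Gamma(a+n)}.\tag{2}$$
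Every argument of $\Gamma$ is at least $\nu$. Stirling's formula therefore gives, with uniformly bounded error,
$$\Delta_k=\tfrac q2\log(n/u)+Q+\tfrac12\sum_b\log g_b+O(1),\qquad Q=a\,\mathrm{KL}(f_k\|g)+n\,\mathrm{KL}(\hat v_k\|g).$$
We have $a\|f_k-g\|^2+n\|\hat v_k-g\|^2=uz^2$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ then give
$$uz^2/2\le Q\le uz^2/\min_bg_b.$$
Since $g_b\ge\nu/(1+n)$, the lower bound in (a) follows. If $\min_b\hat v_{k,b}\ge\nu/2$ or $n\le a$, then $g_b\ge\nu/2$. This proves (b), and the upper bound in (a) in these two cases. Otherwise $z\ge\nu/2$ and $u\ge a/2$, and
$$Q\le a\log(1+n/a)+n\log(1+a/n)\le Cuz^2\log(1+n).$$
The case $h=0$ follows by continuity.

Finally take $h>1$ in (b), so that $u\in[1/2,1]$. The first factor of (2) is bounded, because $\Gamma(x)$ is comparable to $1/x$ on $(0,1]$. By Stirling's formula, the logarithm of the second factor is at most $-(a+n)H(g)-\frac q2\log n+C$, where $H$ is entropy. Concavity gives $(a+n)H(g)\ge nH(\hat v_k)$. Hence $\Delta_k\ge\frac q2\log n-C$, as required. $\square$

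The misfit at $k$ is thus weighted by $u_k$, which stops growing once $n_k$ exceeds $1/h$. Heuristically, every frequent kmer casts one vote. Lemma 1 alone cannot make this rigorous, because its error terms accumulate over the rare kmers, which may be far more numerous.

## C Frequent and rare kmers

In this section and the next, the data follow
$$p^*=w\,p_v+(1-w)\,p_0,$$
where $v\in\mathcal V$, $0<w\le1$, and the contaminant $p_0$ is any distribution with $\mathbb E_{p_0}|X|\le N$. We allow $w$, $p_0$ and $L$ to depend on $N$. By Markov's inequality, the total length of the data is at most $N^3$ with probability at least $1-C/N$.

Split $n_k=n_k'+n_k''$ into visits by sequences drawn from $p_v$ and from $p_0$. Put $\mu_k=\mathbb En_k'$ and $\lambda_k=\mathbb En_k''$.

**Definition 1.** For $M\ge1$, let
$$K(M)=\sum_k1\wedge\frac{\mu_k}M,\qquad D(M)=\sum_k1\wedge\frac{\lambda_k}{M+\mu_k}.$$

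Roughly, $K(M)$ counts the kmers that $p_v$ visits at least $M$ times, and $D(M)$ counts those that $p_0$ disturbs at that scale. Note that $K(M)\ge K(1)/M$ and $D(M)\le D(1)$.

A *block* is a set of kmers $\{ys:s\in\mathcal B^\ell\}$. The blocks partition all kmers except the set $\mathcal H_0$ of those shorter than $\ell$. Put $\pi_k=Nw\,p_v(k\ldots)$. Call a block *heavy* if $\pi_k\ge M$ throughout it, and let $\mathcal H$ be the union of the heavy blocks.

**Lemma 2.** *We have $\pi_k\le\mu_k\le C\pi_k$, and $\mu_k$ varies by at most a factor $C$ within a block. There is also a $\sigma\in(0,1)$ such that, whenever $K(M)$ exceeds a sufficiently large constant:*

*(a) $\mu_k\ge M$ on $\mathcal H\cup\mathcal H_0$, and $\mu_k\le CM$ elsewhere;*

*(b) $cK(M)\le|\mathcal H|\le K(M)$;*

*(c) $\sum_{k\notin\mathcal H\cup\mathcal H_0}(\mu_k/M)^\sigma\le CK(M)$.*

*Proof.* For prefix kmers, $\mu_k=\pi_k$. For $|k|=L$, we have $\mu_k=Nw\sum_xp_v(xk\ldots)$, summed over all words $x$. Now $p_v(xk\ldots)\le\nu^{-\ell}p_v(x\ldots)p_v(k\ldots)$ and $\sum_xp_v(x\ldots)\le1/\nu$, which gives the first claim. Within a block, $\pi_k$ varies by at most a factor $\nu^{-\ell}$.

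Let $\mathcal T=\{k:\pi_k\ge\nu^{-\ell}M\}$. This set is closed under taking prefixes and is contained in $\mathcal H\cup\mathcal H_0$. Choose $\sigma<1$ with $\nu^{\sigma-1}(1-\nu)\le1-\nu/2$. Then $\sum_{b\in\mathcal B}v_{k,b}^\sigma\le1-\nu/2$ for every $k$.

Every kmer outside $\mathcal T$ extends one of at most $q|\mathcal T|+1$ minimal words outside $\mathcal T$. Summing a geometric series over the extensions of each gives
$$\sum_{k\notin\mathcal T}(\mu_k/M)^\sigma\le C(|\mathcal T|+1).$$
Hence $K(M)\le C(|\mathcal T|+1)\le C(|\mathcal H|+1)$, while $|\mathcal H|\le K(M)$ by definition. This proves (b) and (c). It also shows that $\mathcal T$ contains the empty word, so $\pi_k\ge M$ on $\mathcal H_0$, and (a) follows. $\square$

Frequent kmers can be controlled one at a time. Put $\delta_k=1\wedge(n_k''/\mu_k)$.

**Lemma 3.** *There are constants $c_1,C_1$ with the following properties. Call $k$ typical if $c_1\mu_k\le n_k'\le C_1\mu_k$. Then $k$ is typical with probability at least $1-2e^{-c\mu_k}$. Moreover, there are variables $\xi_k\ge0$ with $\mathbb Ee^{c\xi_k}\le C$ such that, for typical $k$,*
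$$\|\hat v_k-v_k\|^2\le C(\xi_k/\mu_k+\delta_k^2).\tag{3}$$

*Proof.* Let $Y$ be the contribution of one sequence to $n_k'$. After each visit to $k$ the sequence stops with probability at least $\nu$. Thus $\nu\mu_k\le NP(Y\ge1)\le\mu_k$ and $\mathbb Ee^{\nu Y/2}\le1+C\mu_k/N$. A Chernoff bound for the number of sequences with $Y\ge1$ controls the lower tail of $n_k'$, and the exponential moment controls its upper tail.

Generate the $p_v$ sequences by giving each kmer $k$ an iid list of symbols from $v_k$, read off at successive visits. Let $W_i$ be the count vector of the first $i$ symbols minus $iv_k$, and put $\xi_k=\max_{i\le C_1\mu_k}\|W_i\|^2/\mu_k$. Hoeffding's maximal inequality gives $P(\xi_k>t)\le Ce^{-ct}$. Finally, $n_k\|\hat v_k-v_k\|\le\|W_{n_k'}\|+\sqrt2\,n_k''$, which yields (3). $\square$

Rare kmers must be controlled together. We show that no hyperparameters fit them much better than $v$ does with a small value of $h$.

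**Lemma 4.** *Say $\mathcal A$ is a deterministic set of kmers and $0<h_0\le1$. With probability at least $1-C/N$, for all $h\ge0$ and $f\in\mathcal V$,*
$$\sum_{k\in\mathcal A}\log\frac{m_k(h,f)}{m_k(h_0,v)}\le C\Big(\Lambda+h_0\sum_{k\in\mathcal A}n_k'+\sum_{k\in\mathcal A}n_k''\Big).$$

*Proof.* Let $m_k'$ be (1) computed from the $p_v$ sequences alone, so that $m_k\le m_k'$. Let $P_{\mathcal A}$ be the product of $v_{k,b}$ over the transitions that these sequences make out of $\mathcal A$.

For fixed $(h,f)$, the quantity $\prod_{\mathcal A}m_k'(h,f)/P_{\mathcal A}$ has mean at most one. Indeed, it is the likelihood ratio of the process that uses Pólya urns at kmers in $\mathcal A$ and uses $v$ elsewhere.

To obtain a uniform bound, put $\epsilon=N^{-3}$ and assume the total length is at most $N^3$. Then $\prod_{\mathcal A}m_k'$ is a product of at most $N^3$ factors $(f_{k,b}+ih)/(1+jh)$ with $j\le N^3$. Replace $f$ by a nearest point of a $\nu\epsilon$-net of $\mathcal V$. Round $h\wedge N^3$ up to a point $h'$ of a geometric grid from $N^{-6}$ to $N^3$ with ratio at most $1+\epsilon$.

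Each replacement divides each factor by at most $1+\epsilon$. For $h\le h'$, this holds because $(1+jh')/(1+jh)\le1+\epsilon$. For $h>h'=N^3$, factors with $j=0$ are unchanged, and those with $j\ge1$ are at most $(f_{k,b}/h'+i)/j$. The net has at most $N^C$ points, so Markov's inequality and a union bound give
$$\sup_{h,f}\prod_{\mathcal A}m_k(h,f)\le N^CP_{\mathcal A}$$
with the stated probability.

For the denominator, let $x\sim\mathrm{Dirichlet}(v_k/h_0)$. The inequalities $\log t-1/t\le\Gamma'(t)/\Gamma(t)\le\log t$ give $\mathbb E\log x_b\ge\log v_{k,b}-h_0/\nu$. By Jensen's inequality,
$$\sum_{\mathcal A}\log m_k(h_0,v)\ge\sum_{k\in\mathcal A,\,b}\#(k,b)\Big(\log v_{k,b}-\frac{h_0}\nu\Big)\ge\log P_{\mathcal A}-Ch_0\sum_{\mathcal A}n_k'-C\sum_{\mathcal A}n_k''.\qquad\square$$

## D Empirical Bayes under contamination

We now show that when $D$ is small compared with $K$, empirical Bayes judges the AR family against $p_v$ alone. In this section, "well-specified" and "misspecified" refer to that component.

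### D.1 The well-specified case

**Theorem 5.** *Say $d(\mathcal F,v)=0$, and $M\ge1$ satisfies*
$$K(M)\ge\Lambda^7M\,(1+D(M)).\tag{4}$$
*If $v\in\mathcal F$, it suffices that $K(M)\ge\Lambda^7(1+MD(M))$. Then, for a constant $C_0$ and with probability at least $1-C\Lambda^{-2}$, every empirical Bayes estimate satisfies*
$$h_N\wedge1+d(f_N,v)^2\le\Lambda^{C_0}/M\tag{5}$$
*and*
$$\sum_{k:\ \lambda_k\ge M}\Delta_k(h_N,f_N)\le C\Lambda K(M)\quad\text{if also }M\ge\Lambda^3.\tag{6}$$

*Proof.* We take $C_0\ge4$, so we may assume that $N$ is large and $M\ge\Lambda^3$. Write $K,D$ for $K(M),D(M)$. Choose $f^\circ\in\mathcal F$ with $d(f^\circ,v)=0$, taking $f^\circ=v$ if possible, and put $h_0=1/(M\Lambda^2)$. We compare an arbitrary $(h,f)$ with this point through
$$G_k=\Delta_k(h,f)-\Delta_k(h_0,f^\circ).$$
At an empirical Bayes estimate, $\sum_kG_k\le1$.

Split the kmers outside $\mathcal H\cup\mathcal H_0$ into $\mathcal O$, where $\lambda_k\ge M$, and the rest, $\mathcal A$. Lemma 2(a) gives
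$$|\mathcal O|\le CD,\qquad\sum_{\mathcal A}\mu_k\le CMK,\qquad\sum_{\mathcal A}\lambda_k\le CMD,\qquad\sum_{\mathcal H\cup\mathcal H_0}\mathbb E\delta_k\le2D.$$
With probability at least $1-C\Lambda^{-2}$, the following all hold:

1. The total length is at most $N^3$, and the conclusion of Lemma 4 holds for $\mathcal A$.
2. Every $k\in\mathcal H\cup\mathcal H_0$ is typical and has $\xi_k\le C\Lambda$.
3. $\sum_{\mathcal H}\xi_k\le CK\log\Lambda$.
4. $\sum_{\mathcal A}n_k'\le C\Lambda^2MK$, $\ \sum_{\mathcal A}n_k''\le C\Lambda^2MD$, and $\sum_{\mathcal H\cup\mathcal H_0}\delta_k\le2\Lambda^2D$.

Item 2 is a union bound over at most $N/\nu$ kmers. Item 3 holds because $\mathbb E\exp(c|\mathcal H|^{-1}\sum_{\mathcal H}\xi_k)\le C$ by convexity. Item 4 is Markov's inequality. We work on this event.

*Rare kmers.* Lemma 4 gives
$$\sum_{\mathcal A}G_k\ge-C(\Lambda+K+\Lambda^2MD)\ge-CK.\tag{7}$$

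*Contaminated kmers.* Call a heavy block *clean* if $\delta_k\le h_0^{1/2}$ throughout it, and let $\mathcal H_1$ be the union of the clean blocks. At most $2\Lambda^3M^{1/2}D\le2\Lambda^{-4}K$ heavy blocks are unclean, so $|\mathcal H_1|\ge cK$.

For $k\in\mathcal H\setminus\mathcal H_1$, Lemma 1(a) and (3) give
$$\Delta_k(h_0,f^\circ)\le C\Lambda^4+C\Lambda^3M\delta_k.$$
The same bound holds on $\mathcal H_0$ if $f^\circ=v$. Every kmer also satisfies $\Delta_k(h_0,f^\circ)\le C\Lambda^3M$. We use this on $\mathcal O$, and on $\mathcal H_0$ if $f^\circ\ne v$. Under either hypothesis, summing gives
$$\sum_{k\notin\mathcal A\cup\mathcal H_1}\Delta_k(h_0,f^\circ)\le CK.\tag{8}$$
Since regrets are nonnegative, these kmers contribute at least $-CK$ to $\sum_kG_k$.

*Clean kmers.* For $k\in\mathcal H_1$, the count $n_k$ is comparable to $\mu_k$, and so $u_k(h_0)\ge cM$. By (3),
$$\|\hat v_k-v_k\|^2\le C\Lambda/M,\qquad u_k(h_0)\|\hat v_k-v_k\|^2\le C(1+\xi_k).$$
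Thus Lemma 1(b) applies, and
$$\Delta_k(h_0,f^\circ)\le\tfrac q2\log(n_k/M)+C(1+\xi_k).\tag{9}$$
Put $R=\Lambda^{C_0}$ and $x_k=u_k(h)R/M$. The lower bound of Lemma 1(b) yields
$$G_k\ge\tfrac q2\log R+\Big[c\,u_k(h)\|f_k-\hat v_k\|^2-\tfrac q2\log x_k\Big]-C(1+\xi_k).$$

Suppose $(h,f)$ violates (5). We claim that the brackets sum to at least $-C$ over each clean block. If $h\wedge1\ge R/(2M)$, then $x_k\le2$ and the claim is immediate.

Otherwise $d(f,v)^2\ge R/(2M)$. Each block contains every suffix in $\mathcal B^\ell$, so each clean block has a kmer $k^*$ with $\|f_{k^*}-\hat v_{k^*}\|^2\ge R/(8M)$. The counts within the block are comparable, so $x_k\le Cx_{k^*}$ there. The brackets therefore sum to at least $cx_{k^*}-\frac12q^{\ell+1}\log(Cx_{k^*})$, which is bounded below. This proves the claim.

Combining the claim with (7), (8) and item 3, we get
$$\sum_kG_k\ge(cC_0-C)K\log\Lambda,$$
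where $c$ and $C$ do not depend on $C_0$. For large $C_0$ this exceeds one, which proves (5).

For (6), note that (8) and (9) give $\sum_{k\notin\mathcal A}\Delta_k(h_0,f^\circ)\le C\Lambda K$. Together with (7) and $\sum_kG_k\le1$, this gives the same bound at $(h_N,f_N)$. No kmer with $\lambda_k\ge M$ lies in $\mathcal A$. $\square$

### D.2 The misspecified case

If the family cannot fit $v$, a perfect fit to the contaminant does not drive $h_N$ to zero.

**Theorem 6.** *Say $v$ and $\mathcal F$ are fixed, $d(\mathcal F,v)>0$, and $\Lambda(1+D(1))=o(K(1))$. Then $h_N$ is bounded away from zero in probability.*

*Proof.* Fix a large $M$ that does not depend on $N$, and write $K,D$ for $K(M),D(M)$. Then $\Lambda(1+D)=o(K)$. For $h\le1/M$ and $f\in\mathcal F$, put $G_k=\Delta_k(h,f)-\Delta_k(1,f)$. Lemma 1(a) gives $G_k\ge-C\log(1+n_k)$.

Call a heavy block *regular* if its kmers are typical and have $\xi_k\le\epsilon\mu_k$. Call it *clean* if they have $\delta_k\le\epsilon$. Choose the constant $\epsilon<1$ so that, by (3), the two conditions together imply $\|\hat v_k-v_k\|\le(\nu\wedge d(\mathcal F,v))/2$.

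A regular, clean block has a kmer $k^*$ with $\|f_{k^*}-\hat v_{k^*}\|\ge c$. Its effective counts are comparable to each other and at least $cM$. By Lemma 1(b), the block contributes at least
$$cu_{k^*}(h)-C\log u_{k^*}(h)-C\ge cM$$
to $\sum_kG_k$. The expected number of other heavy blocks is at most $CKe^{-cM}+CD$.

We now bound the expected sum of $\log(1+n_k)$ over all remaining kmers, on the event that the total length is at most $N^3$.

- The set $\mathcal H_0$ and the unclean heavy blocks contribute at most $C\Lambda(1+D)$.
- For $k\in\mathcal H$, the event that its block is clean but irregular contributes at most $C\mu_k^{1/2}e^{-c\mu_k}\le C$. This uses Lemma 3, Cauchy–Schwarz and $\log^2(1+x)\le x$.
- Any kmer outside $\mathcal H\cup\mathcal H_0$ contributes at most $\log(1+\mu_k)+C\Lambda(1\wedge\lambda_k)$. By Lemma 2, these terms sum to at most $CM^\sigma K+C\Lambda MD$.

For large $N$ the total is at most $CM^\sigma K$. By Markov's inequality, with probability at least $1-CM^{\sigma-1}-o(1)$ we have $\sum_kG_k\ge cMK>1$ for all $h\le1/M$ and $f\in\mathcal F$. On this event $h_N>1/M$. Since $\sigma<1$, the result follows. $\square$

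**Corollary 7.** *Say $v$ and $\mathcal F$ are fixed, and $1+D(1)\le N^{-\delta}K(1)$ for some $\delta>0$ and all large $N$. If $d(\mathcal F,v)=0$, then $h_N+d(f_N,v)^2\le N^{-\delta/4}$ with high probability. Otherwise $h_N$ is bounded away from zero in probability.*

*Proof.* Apply Theorem 5 with $M=N^{\delta/3}$, or Theorem 6. $\square$

**Remark 1.** Say $p_0$ is supported on a fixed finite set, such as a list of sequencing adapters. Then $D(1)$ is bounded. If $L\ge\epsilon\log N$ and $Nw\ge N^\epsilon$ for some $\epsilon>0$, then $K(1)$ grows at least as fast as a power of $N$. Corollary 7 therefore applies even when the uncontaminated fraction of the data is $N^{\epsilon-1}$.

## E Mixtures of Markov models

In this section $p^*=\sum_{j=1}^Jw_jp_j$ is fixed, with $w_j>0$, $p_j=p_{v^{(j)}}$ and $v^{(j)}\in\mathcal V$. We determine which component supplies the distinct kmers. Define
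$$\psi_j(\gamma)=\lim_{r\to\infty}\frac1r\log\sum_{y\in\mathcal B^r}p_j(y\ldots)^\gamma.$$
This is the logarithm of the Perron eigenvalue of the de Bruijn matrix on $\mathcal B^\ell$ with edge weights $(v^{(j)}_{s,b})^\gamma$, and the sum is comparable to $e^{r\psi_j(\gamma)}$.

The function $\psi_j$ is smooth and convex with negative derivative, and $\psi_j(0)=\log q>0>\psi_j(1)$. Let $\gamma_j\in(0,1)$ be its zero. Let
$$a_j=-\psi_j'(0)=-q^{-\ell-1}\sum_{s\in\mathcal B^\ell,\ b\in\mathcal B}\log v^{(j)}_{s,b},$$
the log loss per letter of component $j$ on uniformly random words.

**Definition 2.** For $0<\tau<\infty$, put
$$\beta_j(\tau)=\min_{0\le\gamma\le\gamma_j}\{\gamma+\tau\psi_j(\gamma)\},\qquad\Omega_j(\tau)=\beta_j(\tau)+(1-\tau a_j)_+,$$
and put $\beta_j(\infty)=\Omega_j(\infty)=\gamma_j$. Component $j$ *dominates at $\tau$* if it is the unique maximizer of $\Omega_j(\tau)$.

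The first term of $\Omega_j$ is the growth exponent of the number of distinct kmers. The second distinguishes between components that both reach the largest possible exponent, $\tau\log q$.

**Lemma 8.** *Say $L/\log N\to\tau\in(0,\infty]$.*

*(a) $\sum_k1\wedge(Np_j(k\ldots))=N^{\beta_j(\tau)+o(1)}$.*

*(b) Say component 1 dominates at $\tau$. Take $v=v^{(1)}$, and let $p_0$ be the mixture of the other components. Then $1+D(1)\le N^{-\delta}K(1)$ for some $\delta>0$ and all large $N$.*

*Proof.* (a) This is a tilting calculation of the kind used for profiles of tries [4]. For the upper bound, use $1\wedge x\le x^\gamma$ and sum over lengths. Take $\gamma$ to be the minimizer in Definition 2 if $\tau<\infty$, and let $\gamma\downarrow\gamma_j$ if $\tau=\infty$.

For the lower bound, let $\gamma$ be that minimizer, with $\gamma=\gamma_j$ if $\tau=\infty$. Put $\alpha=-\psi_j'(\gamma)$ and $r=L\wedge\lfloor\Lambda/\alpha\rfloor$. Draw $y\in\mathcal B^r$ with probability proportional to $p_j(y\ldots)^\gamma$. Since $\psi_j$ is differentiable, Chernoff's bound gives $r^{-1}\log p_j(y\ldots)\to-\alpha$ in probability.

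Hence at least $\exp\{r(\psi_j(\gamma)+\gamma\alpha)-o(r)\}$ words have $Np_j(y\ldots)\ge N^{-o(1)}$. Optimality of $\gamma$ leaves three cases: $\tau\alpha=1$; or $\gamma=0$ and $\tau\alpha\le1$; or $\gamma=\gamma_j$ and $\tau\alpha\ge1$. In each case this count is $N^{\beta_j(\tau)-o(1)}$.

(b) By (a) and Lemma 2, $K(1)=N^{\beta_1(\tau)+o(1)}$, where $\beta_1(\tau)>0$, and
$$D(1)\le C\sum_{j\ne1}\sum_k\min\Big\{1,\ Np_j(k\ldots),\ \frac{p_j(k\ldots)}{p_1(k\ldots)}\Big\}.$$
Part (a) handles every $j$ with $\beta_j(\tau)<\beta_1(\tau)$.

For any other $j\ne1$, dominance forces $\tau a_1<1$ and $a_1<a_j$, and so $\beta_1(\tau)=\tau\log q$. The sum over $\mathcal B^r$ of $(p_j(y\ldots)/p_1(y\ldots))^t$ is comparable to $e^{r\chi(t)}$, where $\chi$ is another log Perron eigenvalue. It satisfies $\chi(0)=\log q$ and $\chi'(0)=a_1-a_j<0$. Choose $t\in(0,1)$ with $0<\chi(t)<\log q$. The $j$th term is then at most $N^{\tau\chi(t)+o(1)}$. $\square$

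**Theorem 9.** *Say $L/\log N\to\tau\in(0,\infty]$ and component 1 dominates at $\tau$. For every choice of positive mixture weights:*

*(i) If $d(\mathcal F,v^{(1)})=0$, there is a $\delta>0$ such that $h_N+d(f_N,v^{(1)})\le N^{-\delta}$ with high probability.*

*(ii) If $d(\mathcal F,v^{(1)})>0$, then $h_N$ is bounded away from zero in probability.*

*Proof.* Combine Lemma 8(b) with Corollary 7. $\square$

**Remark 2.** The dominant component can change with the lag. On the DNA alphabet, take two memoryless components with letter probabilities
$$(0.2,\,0.2,\,0.2,\,0.2)\quad\text{and}\quad(0.45,\,0.45,\,0.045,\,0.045),$$
the remaining mass going to the stop symbol. Their values of $(a,\gamma)$ are approximately $(1.609,0.861)$ and $(1.950,0.990)$. The first dominates below $\tau_*\approx0.65$, and the second dominates above it. If $\mathcal F$ contains both, then $h_N\to0$ on both sides of $\tau_*$, while the limit of the fitted transitions jumps from one component to the other.

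### E.1 The rate at infinite lag

We next show that the exponent given by Theorem 5 cannot be improved in general. Condition (10) below says that the second component outweighs the first on most of its own distinct kmers.

**Proposition 10.** *Say $L=\infty$, $J=2$, $\gamma_1>\gamma_2$ and $d(\mathcal F,v^{(1)})=0$. Put*
$$\kappa=\frac{\gamma_1-\gamma_2}{1+\gamma_1-\gamma_2}.$$
*Then $h_N+d(f_N,v^{(1)})^2\le N^{-\kappa+o_P(1)}$. If also, for some $t>0$,*
$$\sum_yp_1(y\ldots)^t\,p_2(y\ldots)^{\gamma_2-t}<\infty,\tag{10}$$
*where the sum is over all finite words, then $h_N=N^{-\kappa+o_P(1)}$.*

*Proof.* Take $M=N^x$ with $0<x<\kappa$. Lemma 8(a), with $N/M$ in place of $N$, gives
$$K(M)=N^{(1-x)\gamma_1+o(1)},\qquad1+D(M)\le N^{(1-x)\gamma_2+o(1)}.$$
Thus (4) holds, and the upper bound follows by letting $x\uparrow\kappa$.

Now assume (10), and fix $\kappa<x'<1$. By Lemmas 2(b) and 8(a), applied to $p_2$, there are $N^{(1-x')\gamma_2+o(1)}$ words with $Np_2(y\ldots)\ge N^{x'}$.

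Condition (10) says that a Perron eigenvalue is less than one, so it still holds with $\gamma_2$ replaced by some $\gamma'\in(0,\gamma_2)$. Among the words just counted, the number with $p_1(y\ldots)>p_2(y\ldots)$ is therefore at most
$$\sum_y\big(N^{1-x'}p_2(y\ldots)\big)^{\gamma'}\Big(\frac{p_1(y\ldots)}{p_2(y\ldots)}\Big)^t\le CN^{(1-x')\gamma'}.$$
Discard these words. To each remaining word, append a fixed $s\in\mathcal B^\ell$ with $v_s^{(1)}\ne v_s^{(2)}$. Such an $s$ exists because $\gamma_1\ne\gamma_2$.

Each resulting prefix kmer $k$ has $\lambda_k\ge cN^{x'}$. Its next-symbol distribution under $p^*$ gives weight at least $c$ to component 2, and so lies at distance at least $c$ from $v_s^{(1)}$. We already know that $d(f_N,v^{(1)})\to0$. By Chernoff bounds, with high probability all these kmers have $n_k\ge cN^{x'}$ and $\|\hat v_k-(f_N)_k\|\ge c$.

If $h_N\le N^{-x'}$, each of them has regret at least $cN^{x'}$ by Lemma 1(a). Then (6) requires
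$$x'+(1-x')\gamma_2\le(1-x)\gamma_1+o(1).$$
This fails for $x$ close to $\kappa$, because $(1-\kappa)\gamma_1=\kappa+(1-\kappa)\gamma_2$ and $\gamma_2<1$. $\square$

For memoryless components, (10) holds if $\sum_{b\in\mathcal B}(v_b^{(2)})^{\gamma_2}\log(v_b^{(1)}/v_b^{(2)})<0$, as one sees by differentiating at $t=0$. This covers the pair in Remark 2, with the biased component labeled 1, and gives $\kappa\approx0.114$.

### E.2 Lag selection

In [1, Section L.2], the lag is chosen to maximize the marginal likelihood of the "vanilla" model, whose Dirichlet parameters all equal $1/2$. The hyperparameters are then fit at that lag. We show that this procedure also selects a single component.

**Theorem 11.** *Say $J=2$, component 1 dominates at every $\tau\in(0,\infty]$, and $d(\mathcal F,v^{(1)})=0$. Let $L_N$ maximize the vanilla marginal likelihood over all lags, and fit $(h_N,f_N)$ at lag $L_N$ on the same data. Then $h_N\to0$ and $d(f_N,v^{(1)})\to0$ in probability, although $p^*$ is not Markov at any finite lag.*

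*Proof.* Dominance at small $\tau$ gives $a_1<a_2$. Put $\varrho(y)=p_2(y\ldots)/p_1(y\ldots)$. The mean of $\log\varrho$ over $\mathcal B^r$ is $r(a_1-a_2)+O(1)$, and $\varrho(yz)\le\nu^{-2\ell}\varrho(y)\varrho(z)$. We can therefore fix a word $y$ with $\varrho(yz)\le\varrho(z)/2$ for every $z$.

Fix $s\in\mathcal B^\ell$ with $v_s^{(1)}\ne v_s^{(2)}$. After a prefix $z$ ending in $s$, the next symbol has distribution
$$v_s^{(1)}+\frac{w_2\varrho(z)}{w_1+w_2\varrho(z)}\big(v_s^{(2)}-v_s^{(1)}\big).\tag{11}$$
This differs between $z$ and $yz$, however long $z$ is. Hence $p^*$ is not Markov at any finite lag.

We claim that $L_N>\epsilon\Lambda$ with high probability, for a small $\epsilon>0$. Choose $z$ of length $\lceil\epsilon\Lambda\rceil$ ending in $s$, and put $L'=|yz|+1$. Since $N^{-C\epsilon}\le\varrho(z)\le N^{C\epsilon}$, the distributions (11) for $z$ and $yz$ differ by at least $N^{-C\epsilon}$. With high probability, both prefixes occur at least $N^{1-C\epsilon}$ times, and their empirical transitions are within $N^{-1/3}$ of (11).

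These two prefixes are distinct kmers at lag $L'$, but they are merged at every lag $L\le\epsilon\Lambda$. By Pinsker's inequality, the maximum log likelihood at $L'$ exceeds that at every such $L$ by at least $N^{1-C\epsilon}$. The vanilla model is (1) with $f$ uniform and $h=2/(q+1)$. By Lemma 1(a), its total regret at $L'$ is at most $Cq^{L'}\Lambda\le N^{C\epsilon}$. For small $\epsilon$, lag $L'$ thus beats every $L\le\epsilon\Lambda$, proving the claim.

With high probability every sequence is shorter than $C\Lambda$, and all larger lags then give the same marginal likelihood. Only $O(\Lambda)$ lags remain to be considered.

Put $M=\Lambda^{C_0+1}$. For large $N$, condition (4) holds at every $L>\epsilon\Lambda$. Otherwise a subsequence of failures along which $L/\Lambda$ converges would contradict Lemma 8(b). Theorem 5 and a union bound now give $h_N\wedge1+d(f_N,v^{(1)})^2\le1/\Lambda$ at all remaining lags, with probability $1-O(1/\Lambda)$. $\square$

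**Remark 3.** The dominance hypothesis holds if $p_1$ draws letters uniformly and has a constant stop probability smaller than every stop probability of $p_2$. Jensen's inequality then gives $a_1<a_2$ and $\gamma_1>\gamma_2$. Moreover, $\beta_1(\tau)$ equals $\tau\log q$ when $\tau a_1<1$, and equals $\gamma_1$ otherwise.

## F Misspecification detection

By Theorem 9, the convergence $h_N\to0$ does not certify the AR family when the lag grows. In this section we show that the speed of convergence does.

**Proposition 12.** *Say $p^*$ is a fixed subexponential distribution and $L/\log\log N\to\infty$.*

*(i) If $p^*=p_v$ for some $v\in\mathcal F$, then $h_N\le\Lambda^C/N$ with high probability.*

*(ii) Otherwise there is a $\delta>0$ such that $h_N\ge N^{\delta-1}$ with high probability.*

*Proof.* (i) Take $w=1$, so that $D(M)=0$. Put $r=\lceil7\log\Lambda/\log q\rceil$ and $M=N\nu^r\ge N\Lambda^{-C}$. Every kmer of length $r$ has $\mu_k\ge M$, so $K(M)\ge\Lambda^7$. Theorem 5 now applies.

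(ii) Each $f\in\mathcal F$ disagrees with the next-symbol distribution of $p^*$ after some prefix of positive probability. By compactness, there are finitely many such prefixes and an $\eta>0$ such that every $f\in\mathcal F$ is wrong by at least $\eta$ after one of them. For large $N$ they are all prefix kmers. The law of large numbers and Lemma 1(a) give, with high probability,
$$\sum_k\Delta_k(h,f)\ge c\,(N\wedge h^{-1})-C\Lambda\qquad\text{for all }h\le1,\ f\in\mathcal F.$$

On the other hand, with high probability $\sum_k\Delta_k(1,f)$ is at most $C\Lambda$ times the number of observed kmers. For any $r$, that number has mean at most $2q^r+N\,\mathbb E(|X|-r)_+$. Take $r=\lfloor\Lambda/(2\log q)\rfloor$. By subexponentiality, this mean is at most $N^{1-3\delta}$ for some $\delta>0$. So with high probability $\sum_k\Delta_k(1,f)\le N^{1-2\delta}$, which rules out $h_N<N^{\delta-1}$. $\square$

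### F.1 Use in practice

At lags of order $\log N$, ranking AR families by $h_N$ can reverse their ranking by fit to the data. Take two components with the first dominant and $w_1=0.01$. Theorem 9 gives $h_N\to0$ for the family $\{v^{(1)}\}$. For the family $\{v^{(2)}\}$, which is within $0.01$ of $p^*$ in total variation, $h_N$ stays away from zero.

For testing whether a family describes the whole distribution, Proposition 12 supplies a consistent rule: reject when $Nh_N>\exp(\sqrt{\log N})$. For learning a diverse source in the presence of abundant repeated artifacts, Remark 1 shows that BEAR can remove the contamination bias entirely, without a model of the artifacts.

These conclusions are asymptotic, and they concern AR families with fixed memory and positive transition probabilities. We have not treated ties for dominance, or AR families whose memory grows with $L$, which may be able to fit several components at once.
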